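# Nostalgic Adam Revisited: A regret bound from one convexity inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret proofs for Adam-type algorithms spend most of their length on the momentum term. We give a short proof of the regret bound of Huang, Wang and Dong for Nostalgic Adam (NosAdam), in which one convexity inequality handles the momentum. It allows every momentum schedule bounded by $\beta_1<1$, monotone or not. The last coefficient of the original bound, $\beta_1/(1-\beta_1)^3$, is too small when $\beta_1$ is small, and the authors' later appendix has $(1+\beta_1)/(1-\beta_1)^3$. Our proof gives $1/(1-\beta_1)$. With one further lemma and an example, we show that the original statement holds exactly when $\beta_1\ge 0.3415\ldots$

## 1 Introduction

Adaptive gradient methods combine a running average of gradients with a separate learning rate for each coordinate. Before projection onto the feasible set $\mathcal F$, a step has the form

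$$\hat x_{t+1}=x_t-\frac{m_t}{h_t},\qquad m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad h_t=\frac{\sqrt{v_t}}{\alpha_t}, \tag{1}$$

where $g_t$ is the current gradient and vector operations are coordinatewise. In NosAdam, $v_t$ averages the squared gradients with weights $b_1,\dots,b_t$, whose sum is $B_t$. The main theorem of Huang et al. [2018] bounds the regret by

$$R_T\le \frac{D_\infty^2}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt T\,v_{T,i}^{1/2}+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1,t}v_{t,i}^{1/2}}{\alpha_t}+C\alpha Q_T, \tag{2}$$

where

$$Q_T=\sum_{i=1}^d\sqrt{\frac{B_T}{T}\,\frac{\sum_{t=1}^Tb_tg_{t,i}^2}{b_T^2}}.$$

The theorem is stated with $C=\beta_1/(1-\beta_1)^3$, which cannot be right for every $\beta_1$. Take $T=d=b_1=1$, $\mathcal F=[0,1]$, $x_1=1$, the loss $f_1(x)=x$, $\alpha=2$ and $\beta_1=0.1$. The regret is $1$, while the right side of (2) is below $0.6$. The appendix of a later version [Huang et al., 2019] has $C=(1+\beta_1)/(1-\beta_1)^3$ instead, although its main text keeps the original coefficient.

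Our proof rests on one observation. If $m=\beta p+(1-\beta)g$ with $0\le\beta<1$, then for any $z$,

$$z-m=(1-\beta)\Big(\frac{z}{1-\beta}-g\Big)+\beta(-p). \tag{3}$$

We apply convexity of the squared norm to (3). When $z$ is the difference between the iterate and the comparator, this bounds the regret of one step. When $z=0$, it bounds the momentum. A weighted sum of the two bounds telescopes.

We make three contributions:

- We prove (2) with $C=1/(1-\beta_1)$ for every $\beta_1<1$. The whole proof is Appendix B, which does not use the other appendices.
- We prove the original coefficient for every $\beta_1\ge\beta_*=0.3415\ldots$, by sharpening one lemma (Appendix C).
- We show that the original coefficient fails for every $\beta_1<\beta_*$ (Appendix A).

## 2 Related Work

**AdaGrad** Telescoping the squared distance to the comparator is the method of Zinkevich [2003]. Its adaptive form is due to McMahan and Streeter [2010] and Duchi et al. [2011]. The square-root estimate in our Lemma 2 is standard there and goes back at least to Auer et al. [2002]. Its weighted form and the monotonicity of $h_t$ appear in Huang et al. [2018]. We reprove both.

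**Adam, AMSGrad and NosAdam** Huang et al. follow Kingma and Ba [2015] and Reddi et al. [2018]. That argument divides by $1-\beta_{1,t}$, applies Young's inequality to a cross term, and telescopes with varying weights. It then expands $m_t$ over all past gradients, applies Cauchy–Schwarz, exchanges a double sum and sums a geometric series. For NosAdam a summation by parts follows.

Phuong and Phong [2019] found a gap in the telescoping step: $1/(1-\beta_{1,t})$ is replaced by $1/(1-\beta_1)$ in front of terms that may be negative. The same step occurs in Huang et al. [2019]. Repairs for related algorithms restrict the schedule [Phuong and Phong, 2019, Savarese, 2019] or enlarge the middle term (the arXiv revision of Reddi et al.). In our proof the telescoping terms carry no factor depending on $\beta_{1,t}$, and $m_t$ is never expanded.

**Constant momentum** The closest simplification we know is that of Alacaoglu et al. [2020], which covers the equal-weight case $b_t=1$. They split the regret into three sums, estimate each, and bound the accumulated momentum separately. Their analysis is for constant or non-increasing schedules, whereas (2) is asserted for arbitrary ones. For constant momentum it removes the middle term of (2), which ours does not.

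**Potentials with momentum** Adding the squared momentum to a potential is a familiar device. Barakat and Bianchi [2019] use it for adaptive methods on smooth nonconvex problems. Wang et al. [2021] also avoid dividing by $1-\beta_1$, by treating the difference between gradient and momentum as a separate error term. We have not seen (3) used to control the regret and the momentum together.

## 3 Algorithm

**Algorithm 1** NosAdam [Huang et al., 2018]

> **Input:** $x_1\in\mathcal F$, weights $b_t>0$, $B_t=\sum_{k=1}^tb_k$, $B_0=0$, $m_0=v_0=0$
>
> **for** $t=1$ **to** $T$ **do**
>
> $\quad g_t=\nabla f_t(x_t)$
>
> $\quad m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
>
> $\quad v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2$, with $\beta_{2,t}=B_{t-1}/B_t$
>
> $\quad \hat x_{t+1}=x_t-m_t/h_t$, with $h_t=\sqrt{v_t}/\alpha_t$
>
> $\quad x_{t+1}\in\operatorname{argmin}_{x\in\mathcal F}\|x-\hat x_{t+1}\|_t$
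>
> **end for**

Here $\langle y,y'\rangle_t=\sum_ih_{t,i}y_iy_i'$ and $\|y\|_t^2=\langle y,y\rangle_t$, and we put $h_0=0$. The last line is the usual projection $\mathcal P_{\mathcal F,\sqrt{V_t}}$ with $V_t=\operatorname{diag}(v_t)$. We write $\beta_{1,t}$ in the momentum update, as the original theorem and its corollary require.

If $h_{t,i}=0$, then all gradients and momenta up to time $t$ vanish in coordinate $i$. We then read $0/0$ as $0$ and allow any minimizer in the projection. With this convention, $\langle g_t/h_t,y\rangle_t=\langle g_t,y\rangle$ always holds. Every step below is valid for seminorms.

## 4 Convergence Analysis

Let $\mathcal F\subset\mathbb R^d$ be closed and convex, with $\|x-y\|_\infty\le D_\infty$ for all $x,y\in\mathcal F$. Let the losses $f_t$ be convex and differentiable, and let $x^*$ minimize $\sum_{t=1}^Tf_t$ over $\mathcal F$. The regret is

$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).$$

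**Theorem 1** (Convergence of NosAdam)**.** *Run Algorithm 1 with $\alpha_t=\alpha/\sqrt t$, $\alpha>0$, and $0\le\beta_{1,t}\le\beta_{1,1}=\beta_1<1$. Suppose that*

1. *$B_t/(tb_t^2)$ is non-decreasing, and*
2. *$B_t/t$ is non-increasing.*

*Then (2) holds with $C=1/(1-\beta_1)$.*

**Remark:** This coefficient is at most $(1+\beta_1)/(1-\beta_1)^3$ for every $\beta_1$. It is at most the original $\beta_1/(1-\beta_1)^3$ once $\beta_1\ge(3-\sqrt5)/2=0.3819\ldots$ For the usual choice $\beta_1=0.9$, it is $10$ rather than $900$. The proof also removes the factor $1/(1-\beta_1)$ from the first term of (2), and it needs no bound on the gradients.

The next result settles the original statement for every $\beta_1$. Let $r=0.5187\ldots$ be the positive root of $r(1+r)(1+r^2)=1$, and put

$$\beta_*=\frac r{1+r}=0.3415\ldots,\qquad C_*=\frac{1+r}{1+r^2}=\frac{\beta_*}{(1-\beta_*)^3}=1.1967\ldots$$

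**Theorem 2** (Range of the original bound)**.** *If $\beta_1\ge\beta_*$, the assumptions of Theorem 1 imply (2) with $C=C_*$, and hence with $C=\beta_1/(1-\beta_1)^3$. If $\beta_1<\beta_*$, then (2) with $C=\beta_1/(1-\beta_1)^3$ fails on an instance that satisfies these assumptions and has bounded gradients.*

## 5 Conclusions

The regret bound of NosAdam follows from the standard AdaGrad estimate, one convexity inequality and a telescoping sum. The weights $b_t$ enter only through Lemma 2. The rest of the argument therefore applies to any projected method of the form (1) with positive, coordinatewise non-decreasing $h_t$, such as AMSGrad.

# Appendix

## A Failure of the original coefficient: a quantitative example

**Lemma 1.** *Let $s=\beta_1/(1-\beta_1)$ and $C<(1+s)/(1+s^2)$. Then (2) fails on an instance that satisfies the assumptions of Theorem 1 and has bounded gradients.*

*Proof.* Take $d=1$, $\mathcal F=[0,1]$, $b_t=1$, $f_t(x)=g_tx$ and $\alpha>1$. Conditions 1 and 2 hold, and $h_t^2=h_{t-1}^2+g_t^2/\alpha^2$. The right side of (2) is

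$$U_T=\frac{h_T+\sum_{t\le T}\beta_{1,t}h_t}{2(1-\beta_1)}+C\alpha^2h_T .$$

Start with $x_1=0$ and $g_1=\alpha$, so that $h_1=1$ and $x_2=0$. For $t\geq2$ and $|c|\le1$, we can arrange $g_t=ch_t$ by choosing $g_t=ch_{t-1}/\sqrt{1-c^2/\alpha^2}$. Now repeat the following block of $n+2$ steps.

1. Take $\beta_{1,t}=0$ and $g_t=-h_t$. The iterate moves from $0$ to $1$.
2. Take $\beta_{1,t}=\beta_1$ and $g_t=sh_{t-1}$. Then $m_t=0$, and the iterate stays at $1$.
3. For $n$ steps, take $\beta_{1,t}=0$ and $g_t=h_t/n$. The iterate returns to $0$ in steps of length $1/n$.

Comparison with the point $0$ gives $R_T-U_T\ge W_T$, where $W_T=\sum_{t\le T}g_tx_t-U_T$. Let $\Delta$ be the change of $W$ over the first block. Fix $n$ and let $\alpha\to\infty$. Throughout that block $h_t\to1$ and $\alpha^2(h_t-h_{t-1})=g_t^2/(h_t+h_{t-1})$, so

$$\Delta\to s+\frac{n+1}{2n}-\frac s2-\frac C2\Big(1+s^2+\frac1n\Big)=\frac{1+s-C(1+s^2)}2+\frac{1-C}{2n}.$$

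Choose $n$, and then $\alpha$, so large that $\Delta>0$.

Every block starts at $0$ and discards the old momentum. It is therefore a copy of the first block, with all $g_t$ and $h_t$ multiplied by a common factor of at least $1$. So each block increases $W$ by at least $\Delta$, and $W_T>0$ for some finite $T$. Setting $f_t=0$ for $t>T$ keeps the gradients bounded. □

## B Convergence of Nostalgic Adam

We use one lemma for the learning rate and one for the momentum.

**Lemma 2.** *Under the assumptions of Theorem 1, $h_t\ge h_{t-1}$ and $\sum_{t=1}^T\|g_t/h_t\|_t^2\le2\alpha Q_T$.*

*Proof.* Fix a coordinate and drop its index. Put $S_t=B_tv_t$, so that $S_t=S_{t-1}+b_tg_t^2$. Then $h_t=\alpha^{-1}\sqrt{tS_t/B_t}$ is non-decreasing by condition 2. By condition 1,

$$\frac{g_t^2}{h_t}=\alpha\sqrt{\frac{B_t}{tb_t^2}}\;\frac{S_t-S_{t-1}}{\sqrt{S_t}}\le2\alpha\sqrt{\frac{B_T}{Tb_T^2}}\,\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big).$$

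Sum over $t$ and over the coordinates. □

In the next lemma, $\langle\cdot,\cdot\rangle$ is any positive semi-definite inner product and $\|\cdot\|$ is its seminorm.

**Lemma 3.** *Suppose that*

$$0\le\beta\le\beta_1,\qquad m=\beta p+(1-\beta)g,\qquad \|z\|^2,\|z'\|^2\le L,\qquad\|z'\|\le\|z-m\|. \tag{4}$$

*If $C\ge1/(1-\beta)$, then*

$$2\langle g,z\rangle+\|z'\|^2+(C-1)\|m\|^2\le\|z\|^2+(C-1)\|p\|^2+C\|g\|^2+\frac{\beta L}{1-\beta_1}. \tag{5}$$

*Proof.* Put $e=\beta\|p\|^2+(1-\beta)\|g\|^2$. Convexity of $\|\cdot\|^2$, applied to (3), gives

$$\|z-m\|^2\le\frac{\|z\|^2}{1-\beta}-2\langle g,z\rangle+e.$$

With $0$ in place of $z$, this reads $\|m\|^2\le e$. So the left side of (5) is at most $\|z\|^2+\frac{\beta}{1-\beta}\|z\|^2+Ce$. Since $C\beta\le C-1$, this is at most the right side. □

*Proof.* (**Proof of Theorem 1**) Define

$$\Phi_t=\|x_{t+1}-x^*\|_t^2+(C-1)\|m_t/h_t\|_t^2,\qquad L_t=D_\infty^2\sum_{i=1}^dh_{t,i}.$$

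Then $\Phi_t\ge0$ and $\Phi_0=L_0=0$. The optimality condition of the projection, $\langle\hat x_{t+1}-x_{t+1},x^*-x_{t+1}\rangle_t\le0$, gives $\|x_{t+1}-x^*\|_t\le\|\hat x_{t+1}-x^*\|_t$. Hence (4) holds for $\langle\cdot,\cdot\rangle_t$ with

$$\beta=\beta_{1,t},\quad L=L_t,\quad z=x_t-x^*,\quad z'=x_{t+1}-x^*,\quad (g,p,m)=\Big(\frac{g_t}{h_t},\frac{m_{t-1}}{h_t},\frac{m_t}{h_t}\Big).$$

Since $h_t\ge h_{t-1}$, we have $\|z\|_t^2\le\|z\|_{t-1}^2+L_t-L_{t-1}$ and $\|p\|_t^2\le\|m_{t-1}/h_{t-1}\|_{t-1}^2$. So (5) yields

$$2\langle g_t,x_t-x^*\rangle\le\Phi_{t-1}-\Phi_t+L_t-L_{t-1}+\frac{\beta_{1,t}L_t}{1-\beta_1}+C\|g_t/h_t\|_t^2 .$$

By convexity, $f_t(x_t)-f_t(x^*)\le\langle g_t,x_t-x^*\rangle$. Summing over $t$ and using Lemma 2, we obtain

$$R_T\le\frac{L_T}2+\frac1{2(1-\beta_1)}\sum_{t=1}^T\beta_{1,t}L_t+C\alpha Q_T.$$

This is (2) without the factor $1/(1-\beta_1)$ in the first term. □

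## C The exact range of the original coefficient

The proof of Theorem 1 works for any $C\ge1$ for which (4) implies (5). Lemma 3 did not use the bound $\|z'\|^2\le L$, and using it lowers $C$.

**Lemma 4.** *If $\beta_1\ge\beta_*$, then (4) implies (5) with $C=C_*$.*

*Proof.* Put $\kappa=C-1=r(1-r)/(1+r^2)$ and $\rho=\beta/(1-\beta)$. We must show that

$$E:=2\langle g,z\rangle+\|z'\|^2-\|z\|^2+\kappa\big(\|m\|^2-\|p\|^2\big)-C\|g\|^2\le\frac{\beta L}{1-\beta_1}.$$

If $\rho\le\kappa$, then $C\ge1/(1-\beta)$ and Lemma 3 applies. If $\rho\ge1$, the inequalities $2\langle g,z\rangle\le\|z\|^2+\|g\|^2$ and $\|m\|^2\le\|p\|^2+\|g\|^2$ give $E\le\|z'\|^2\le\rho L$, which suffices.

Now let $\kappa<\rho<1$, and put

$$\lambda=C-\kappa/\rho\in(0,1),\qquad K=\kappa+C\rho^2,\qquad\chi=\rho^2/K<1.$$

With $\delta=m-p$ we have $g=m+\rho\delta$. Expanding, and then completing the square in $\delta$, gives

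$$\begin{aligned}E&=\|z'\|^2-\|z-m\|^2-\kappa\|m\|^2+2\rho\langle\delta,z-\lambda m\rangle-K\|\delta\|^2\\&\le\|z'\|^2-\|z-m\|^2+\chi\|z-\lambda m\|^2.\end{aligned}$$

Let $M=\max\{L,\|z-m\|^2\}$. By (4), $\|z'\|^2-\|z-m\|^2\le L-M$. Also $\|z-\lambda m\|^2\le M$, because $z-\lambda m$ lies on the segment from $z$ to $z-m$. Hence $E\le L-(1-\chi)M\le\chi L$.

It remains to show that $\chi\le\beta/(1-\beta_1)$. If $\rho\ge r$, then since $r>1/2$,

$$(1+r^2)(K-\rho)=(\rho-r)\big((1+r)\rho-(1-r)\big)\ge0,$$

so $\chi\le\rho\le\beta/(1-\beta_1)$. If $\rho\le r$, then since $3r^2<1$,

$$(1+r^2)\big((1+r)K-\rho(1+\rho)\big)=(r-\rho)(1-r^2-2r\rho)\ge0,$$

so $\chi\le(1+r)\rho/(1+\rho)=\beta/(1-\beta_*)\le\beta/(1-\beta_1)$. □

*Proof.* (**Proof of Theorem 2**) For $\beta_1\ge\beta_*$, use Lemma 4 in place of Lemma 3 in the proof of Theorem 1. This gives (2) with $C=C_*$, and $C_*=\beta_*/(1-\beta_*)^3\le\beta_1/(1-\beta_1)^3$.

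For $\beta_1<\beta_*$, the number $s=\beta_1/(1-\beta_1)$ satisfies $s(1+s)(1+s^2)<1$. Therefore

$$\frac{\beta_1}{(1-\beta_1)^3}=s(1+s)^2<\frac{1+s}{1+s^2},$$

and Lemma 1 applies. □
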